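# IID and Non-IID Splits Have the Same Long-Run Minimax Rate, up to Logarithms, in High-Dimensional Nonconvex Federated Learning with Partial Participation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial participation slows federated learning, and the slowdown is usually blamed on data heterogeneity. We show that, in the worst case over data sets, no way of splitting the data removes it in the long run. The setting has $M$ smooth nonconvex losses divided equally among $N$ clients. Participants are drawn independently in each round from an arbitrary known law, and each makes up to $K$ first-order queries. We identify a factor $\kappa$, depending only on this law, such that a squared gradient norm of order $\kappa/T$ is attainable in $T$ rounds under every split. Our main result is the converse: for every randomized algorithm there is one data set on which it does no better under any split, whether uniformly random or chosen after seeing the data. Both statements hold up to logarithms, once $T$ exceeds a polynomial in $M$ and the inverse of the smallest participation probability. The hard data set has dimension polynomial in $M$, $K$ and $T$. When $S$ clients are sampled uniformly, $\kappa\asymp1+\sqrt N/S$.

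## 1 INTRODUCTION

In distributed and federated learning, clients hold parts of a data set and train a model through a server. Two settings are commonly distinguished. In the *homogeneous* (IID) setting the data are dealt out uniformly at random. In the *heterogeneous* (non-IID) setting the split is arbitrary.

The distinction seems most important under partial participation. If all clients have the same objective, one of them can stand in for the rest. If their objectives differ, absent clients are costly: the rate of SCAFFOLD (Karimireddy et al., 2020) carries a factor $(N/S)^{2/3}$ when $S$ of $N$ clients take part. The paper *Improved Stochastic Controlled Averaging for Distributed and Federated Learning* observes that SCAFFOLD behaves differently in the two settings. It asks for a method whose performance does not depend on the split, and proposes ISCA.

Such a method would seem to waste the advantage of IID data. However, a random split makes the local objectives similar only at points chosen independently of the split, and the iterates of a long run are not such points. This raises the following question:

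*Can an algorithm designed for a **favorable** split keep an advantage over the best algorithm whose guarantee holds for **every** split?*

For high-dimensional smooth nonconvex problems, we show that the worst-case advantage eventually shrinks to logarithmic factors.

### 1.1 MAIN RESULTS AND CONTRIBUTIONS

All results concern the oracle model of §2, with participation independent and identically distributed across rounds, and $T$ at least the polynomial burn-in (2).

- **A lower bound for all splits at once (Theorem 2).** For every algorithm, a single data set of polynomial dimension forces $\|\nabla f\|^2\ge\tilde\Omega(\kappa L\Delta/T)$ under every balanced split. The local sample size and local work enter this rate only through logarithms.
- **A matching upper bound (Theorem 1).** A simple variance-reduced method attains this rate under every split. The best, random and worst splits therefore share one long-run rate, up to logarithms.
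- **A data set that adapts to the split.** The proof stores an online learner inside fixed smooth losses. The learner reads from the model which samples were used, and correlates later gradient noise against them.

Table 1: The factor multiplying $L\Delta/T$ for large $T$, with exact gradients and without logarithms. The first three rows are earlier results.

| Result | Bound | Participation | Split | Factor |
|---|---|---|---|---|
| SCAFFOLD; stated rate of ISCA | upper | uniform | every | $(N/S)^{2/3}$ |
| Tyurin & Richtárik (2023) | upper | uniform | every | $1+\sqrt N/S$ |
| Peng et al. (2026) | lower | one client gradient per round | worst | $\sqrt N$ |
| Theorem 1 | upper | any law | every | $\kappa$ |
| Theorem 2 | lower | any law | every, including IID | $\kappa$ |

### 1.2 RELATED WORK

Recursive variance reduction gives the factor $1+\sqrt N/S$ under uniform sampling (Gorbunov et al., 2021; Tyurin & Richtárik, 2023). Jiang et al. (2025) combine it with Hessian similarity. Existing nonconvex lower bounds for heterogeneous clients, such as those of Patel et al. (2022), choose each client's objective directly. Peng et al. (2026) prove the tight finite-sum lower bound under individual smoothness by hiding a weak common signal in every component. We also use a weak common signal. Applied to the $M=Nm$ samples, their bound gives the factor $\sqrt M/(SK)$, which is at most $\sqrt{N/m}/S$ when $K\ge m$. Our factor does not decay polynomially with $m$.

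For convex problems, random splits can reduce communication (Lee et al., 2017; Shamir, 2016). They are often modeled by a Hessian dissimilarity of order $1/\sqrt m$ (Arjevani & Shamir, 2015). The lower bounds of Arjevani and Shamir and of Lee et al. accordingly weaken as $m$ grows.

Several ingredients of the proof come from elsewhere:

- Tracing the samples behind an estimate is the method of interactive fingerprinting (Hardt & Ullman, 2014; Steinke & Ullman, 2015).
- Losses that record the training set in the iterate appear in generalization lower bounds (Schliserman et al., 2024).
- Hyperbolic geometry yields lower bounds for Riemannian optimization (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2022). Here it is used to build a Euclidean instance.
- The estimation game defining $\kappa$ is a vector version of that of Chen et al. (2020).
- Algorithm 1 adapts nested variance reduction (Zhou et al., 2018) and the normalized steps of SPIDER (Fang et al., 2018).

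## 2 PROBLEM SETUP

A *data set* consists of $M=Nm$ losses $F_a:\mathbb R^d\to\mathbb R$, with $N\ge2$. A *split* is a partition $A_1,\dots,A_N$ of $[M]$ into sets of size $m$, fixed throughout training. We consider

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=\frac1M\sum_{a=1}^MF_a(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i:=\frac1m\sum_{a\in A_i}F_a.$$

**Assumption 1** (Smoothness). *Each $F_a$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Participation). *The participant sets $\mathcal S^1,\mathcal S^2,\ldots\subseteq[N]$ are IID with a known law, and independent of the data and the split. Moreover, $p_{\min}:=\min_i\mathbb P(i\in\mathcal S^1)>0$.*

**Definition 1** ($(T,K)$-algorithm). *In round $t\le T$, each client $i\in\mathcal S^t$ receives all queries and answers of earlier rounds. It then makes up to $K$ adaptive queries $(a,x)\mapsto(F_a(x),\nabla F_a(x))$ with $a\in A_i$. After round $T$ the server outputs $\hat x$. All parties know the split and share a random seed.*

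There is no restriction on query points, memory or message size. In particular, the model includes minibatch gradients, local steps, control variables and compression.

**Notation.** We write $\mathbf 1$ for the all-ones vector. Matrix inner products are Frobenius inner products. The letters $c,C$ denote positive numeric constants, except where $c$ is explicitly a weight vector. The symbols $\lesssim$ and $\asymp$ hide numeric constants.

## 3 A RATE ATTAINED UNDER EVERY SPLIT

### 3.1 THE PARTICIPATION FACTOR

Let $\mathcal U_\tau=\mathcal S^1\cup\dots\cup\mathcal S^\tau$, with $\mathcal U_0=\emptyset$. A *weighting rule* assigns to each $U\subseteq[N]$ a vector $c(U)\in\mathbb R^N$ supported on $U$. Define

$$\delta(\tau)^2:=\min_{c(\cdot)}\ \max_{\|g_i\|\le1}\ \mathbb E\Big\|\sum_i\big(c_i(\mathcal U_\tau)-\tfrac1N\big)g_i\Big\|^2,\qquad \kappa:=\max_{\tau\ge0}\,(\tau+1)\delta(\tau).\tag{1}$$

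The $g_i$ range over Euclidean spaces of any dimension. Thus $\delta(\tau)$ is the accuracy with which $\tau$ rounds estimate an average over clients. We have $\delta(0)=1$ and $\delta(\tau)^2\le\mathbb P(\mathcal U_\tau\ne[N])\le Ne^{-p_{\min}\tau}$, so $1\le\kappa<\infty$. Both theorems assume

$$T\ge M^2\Big(\frac{\log(eN/p_{\min})}{p_{\min}}\Big)^5.\tag{2}$$

### 3.2 ALGORITHM AND CONVERGENCE

---
**Algorithm 1** Dyadic gradient tracking

**Input:** $b=\lceil\log_2(2T)\rceil$, $n=\lfloor T/(2\kappa b)\rfloor$, $\alpha=\sqrt{\Delta/(Lnb)}$, $x^0=0$. If $n=0$, output $0$.

1. Spend $\lfloor T/2\rfloor$ rounds collecting $g^0=\nabla f(0)$. If a client never appears, output $0$.
2. For $s=1,\dots,n-1$:
   - Set $x^s=x^{s-1}-\alpha g^{s-1}/\|g^{s-1}\|$, with $0/0=0$.
   - Let $w$ be the largest power of two dividing $s$. For $\lfloor w\kappa\rfloor$ rounds, collect $\nabla f_i(x^s)-\nabla f_i(x^{s-w})$ from the participants.
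   - Combine these vectors by the optimal rule in (1), and add $g^{s-w}$ to obtain $g^s$.
3. Output a uniformly random one of $x^0,\dots,x^{n-1}$.

---

**Theorem 1.** *Suppose Assumptions 1 and 2 and condition (2) hold, and $K\ge2m$. For every split, Algorithm 1 satisfies with probability at least $0.9$*

$$\|\nabla f(\hat x)\|^2\lesssim\frac{\kappa L\Delta\log^2T}{T}.$$

## 4 NO SPLIT GIVES A FASTER RATE

### 4.1 THE LOWER BOUND

**Theorem 2.** *Suppose Assumption 2 and condition (2) hold, and let $K\ge1$ and $L,\Delta>0$. There is a dimension $d\le(MKT)^C$ with the following property. For every randomized $(T,K)$-algorithm there is a data set satisfying Assumption 1 such that, with probability at least $0.9$ over participation and the seed,*

$$\|\nabla f(\hat x)\|^2\gtrsim\frac{\kappa L\Delta}{T\log^7(MKT)}\qquad\text{simultaneously for all splits.}$$

The theorem applies in particular to a uniformly random split. It also applies to a split computed from the data, for example by stratification.

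**Uniform sampling.** Here $\kappa\asymp1+\sqrt N/S$ (Appendix A). For $S=1$, a factor $\sqrt N$ is thus necessary even on IID data, up to logarithms. This also excludes a general factor $(N/S)^{1/3}$, which the ISCA paper states for its compressed variant.

**Rare clients.** Suppose half of the clients always participate, and the other half join together with probability $p$. Then $\kappa\asymp1/p$. The available clients hold a uniformly random half of the data, yet in the long run they cannot replace the others.

### 4.2 DEVELOPMENT OF THE HARD INSTANCE

The objective has a sequence of levels. At each level, sample $a$ holds a Gaussian *key* $z_a$, which is a weak common signal plus noise that sums to zero over samples. To descend, the model must contain a vector $\xi$ correlated with the average key.

The scores $\langle\xi,z_a\rangle$ reveal the weights $c$ with which the keys were combined. An online learner chooses the next noise covariance $\Sigma$ to make $c^\top\Sigma c$ large. It competes with every fixed covariance, including one that gives identical noise to samples on the same client. Against that covariance, using more local samples is of no help.

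The learner must be part of a fixed smooth function. We place the vectors $\xi$ in hyperbolic space, where earlier choices become exponentially expensive to change. Later keys can then depend sharply on those choices at a logarithmic cost. An embedding transfers the problem to Euclidean space without creating stationary points that the algorithm can reach.

## 5 CONCLUSION

For every participation law that is IID across rounds, the long-run minimax rate is $\tilde\Theta(\kappa L\Delta/T)$, however the data are split. The result is a worst-case statement in high dimension, for clients that access their losses through queries. It does not cover convex losses, short runs, or data moved during training. The burn-in and the logarithmic exponents are not optimized.

## A EXAMPLES OF PARTICIPATION LAWS

**Uniform sampling.** Orthonormal $g_i$ give $\delta(\tau)^2\ge(1-S/N)^\tau/N$. Taking $\tau=\lfloor N/(2S)\rfloor$ shows $\kappa\ge\sqrt N/(3S)$.

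Conversely, for $\tau\ge1$ give each observed client the weight $1/(Nq)$, where $q=1-(1-S/N)^\tau$. The inclusion indicators are exchangeable and nonpositively correlated, so their covariance matrix is at most $2q(1-q)I$. Hence

$$\delta(\tau)^2\le\frac{2(1-q)}{Nq}\le\frac{2}{N(e^{S\tau/N}-1)}\le\frac{4N}{S^2\tau^2},$$

and $\kappa\le\max\{1,4\sqrt N/S\}$.

**Rare clients.** Give the rare clients a common unit vector and the others zero. This shows $\delta(\tau)^2\ge(1-p)^\tau/4$. Also $\delta(\tau)^2\le\mathbb P(\mathcal U_\tau\ne[N])=(1-p)^\tau$. Thus $\kappa\asymp1/p$.

## B CONVERGENCE ANALYSIS FOR ALGORITHM 1

*Proof of Theorem 1.* If $n=0$, use $\|\nabla f(0)\|^2\le2L\Delta$. Otherwise, initialization fails with probability at most $0.05$ by (2), and the loop takes at most $\kappa nb\le T/2$ rounds.

The vectors collected at step $s$ have norm at most $L\alpha w$, and $\delta(\lfloor w\kappa\rfloor)\le1/w$. Each estimate therefore has expected error at most $L\alpha$. Since $g^s$ contains at most $b$ estimates, $\mathbb E\|g^s-\nabla f(x^s)\|\le L\alpha b$. Smoothness gives

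$$f(x^{s+1})\le f(x^s)-\alpha\|\nabla f(x^s)\|+2\alpha\|g^s-\nabla f(x^s)\|+L\alpha^2/2.$$

Sum this over $s<n$, defining $x^n$ by the same update. Conditional on successful initialization,

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\alpha n}+3L\alpha b=4\sqrt{L\Delta b/n}.$$

Markov's inequality finishes the proof. ∎

## C PRELIMINARIES FOR THE LOWER BOUND

### C.1 PARAMETERS

Fix $\tau$ attaining $\kappa$, and put $\delta=\delta(\tau)$ and $\lambda=\delta/50$. From $1\le(\tau+1)\delta\le(\tau+1)\sqrt Ne^{-p_{\min}\tau/2}$ we get $\tau+1\lesssim\log(eN/p_{\min})/p_{\min}$. Therefore

$$1/\lambda\le50(\tau+1),\qquad M^2(\tau+1)^5\lesssim T.\tag{3}$$

Let $P=P_0MKT$ and $Q=NKT+1$. Fix a small constant $\nu$, then a small constant $c_1$, and set

$$\ell=\lceil C_\ell\log P\rceil,\qquad\beta=c_1\nu/\ell^2,\qquad\epsilon=\beta^2\lambda.$$

The parameters $E,\ 1/\rho,\ D,\ 1/\theta,\ 1/\rho'$ are fixed powers of $P$. They are chosen in this order, each sufficiently large relative to the preceding ones. Then $C_\ell$ is chosen large, and finally $P_0$ is chosen so large that $\ell\le P$ and $\epsilon\ge P^{-6}$. The earlier choices use only these two bounds on $\ell$ and $\epsilon$, so there is no circularity. In particular, $Q/\sqrt E\le\epsilon$ and $\rho\le\epsilon^2$.

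### C.2 PRELIMINARY RESULTS

Let $\mathcal Z=\{\Sigma\in\mathbb R^{M\times M}:\Sigma\succeq0,\ \Sigma\mathbf 1=0,\ \Sigma_{aa}\le1\text{ for all }a\}$.

**Lemma 1** (Blind sets). *There is a family of "blind" sets of clients, closed under taking subsets, with two properties.*

1. *For every split there is $\Sigma^\star\in\mathcal Z$ such that $c^\top\Sigma^\star c\ge250\lambda^2(\mathbf 1^\top c)^2$ whenever $c\in\mathbb R^M$ is supported on the samples of a blind set or of one client.*
2. *With probability at least $0.95$, the $T$ rounds divide into fewer than $k_\star$ consecutive periods, where $k_\star\lesssim T\log P/(\tau+1)$ is deterministic. Each period either is one round or has a blind set of participants.*

*Proof.* Write (1) in terms of the Gram matrix of the $g_i$. The minimax theorem gives $B\succeq0$ with diagonal at most one such that

$$\mathbb E\,\mathrm{err}(\mathcal U_\tau)=\delta^2,\qquad\mathrm{err}(U):=\min_{\operatorname{supp}c\subseteq U}(c-\mathbf 1/N)^\top B(c-\mathbf 1/N)\le1.$$

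Call $U$ blind if $\mathrm{err}(U)\ge\delta^2/2$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $B'=(\Pi B\Pi+\Pi)/5$. Then $B'\mathbf 1=0$ and $B'_{ii}\le1$. Suppose $\mathbf 1^\top c=1$, so that $\Pi c=c-\mathbf 1/N$. If $c$ has blind support, the first term of $B'$ gives $c^\top B'c\ge\delta^2/10=250\lambda^2$. If its support is a singleton, the second term gives the same bound. Set $\Sigma^\star_{ab}=B'_{ij}$ for $a\in A_i$, $b\in A_j$. Property 1 follows by homogeneity.

Let $W\ge1$ be the first $t$ for which $\mathcal U_t$ is not blind. Then $\mathbb P(W>\tau)\ge\delta^2/2$. Independence, closure under subsets and Markov's inequality give $\mathbb P(W>j\lceil2\mathbb EW\rceil)\le2^{-j}$. Hence $\mathbb EW\gtrsim(\tau+1)/\log P$.

Cut time into successive windows with IID lengths distributed as $W$. The part of the last window beyond $T$ is dominated by a fresh copy of $W$. By Wald's identity, the expected number of windows begun is at most $T/\mathbb EW+1$. Separate the final round from each window and apply Markov's inequality. ∎

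**Shifted grids.** In $\mathbb R^n$, take $2n$ cubical grids of mesh $\rho$, the $j$-th shifted by $j\rho\mathbf 1/(2n)$. Let $w_j(x)$ be the distance from $x$ to the walls of grid $j$, and define

$$\omega_j(x)=\min\{1,(8nw_j(x)/\rho-1)_+\}.$$

Each coordinate is closer than $\rho/(4n)$ to the walls of at most one grid. Hence at least half of the weights equal one. If $\omega_j(x')>0$ and $\|x-x'\|<\rho/(8n)$, then $x$ and $x'$ lie in the same box of grid $j$.

The next lemma is a finite form of the regularization of Lasry & Lions (1986).

**Lemma 2** (Smoothed distance). *Given finitely many vectors $\Theta(q)$ and numbers $h(q)$, write $\Theta_\mu=\mathbb E_{q\sim\mu}\Theta(q)$ and define*

$$\mathsf d(w)=\min_\mu\Big\{\tfrac12\|w-\Theta_\mu\|^2+\tfrac14\mathbb E_\mu\|\Theta-\Theta_\mu\|^2+\mathbb E_\mu h\Big\},$$

*where $\mu$ ranges over probability distributions. Then $g(w)=\frac12\|w\|^2-\mathsf d(w)$ has the $2$-Lipschitz gradient $\Theta_\mu$, for any optimal $\mu$. Every point in the support of such a $\mu$ minimizes*

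$$\Phi(q)=\tfrac14\|\Theta(q)-\Theta_\mu\|^2-\langle w-\Theta_\mu,\Theta(q)\rangle+h(q).\tag{4}$$

*If $h=0$, then $\mathsf d(w)$ lies between $\frac14$ and $\frac12$ of $\min_q\|w-\Theta(q)\|^2$.*

*Proof.* We have

$$g(w)=\max_\mu\big\{\langle w,\Theta_\mu\rangle-\tfrac14\|\Theta_\mu\|^2-\mathbb E_\mu[\tfrac14\|\Theta\|^2+h]\big\}.$$

This is the conjugate of a $\frac12$-strongly convex function, and (4) is the optimality condition in $\mu$. For the last claim, use a point mass and the identity $\mathbb E_\mu\|w-\Theta\|^2=\|w-\Theta_\mu\|^2+\mathbb E_\mu\|\Theta-\Theta_\mu\|^2$. ∎

**Lemma 3** (Carmon et al., 2020, Lemmas 3, 5 and 6, after adding a constant). *For $\eta\in(0,1)$ there is a random function $\mathcal C$, in dimension $O(Q^2\log(2Q/\eta))$, with $0\le\mathcal C\le24Q$, $\|\nabla\mathcal C\|\le23\sqrt Q$ and an $O(1)$-Lipschitz gradient. With probability at least $1-\eta$, each of the first $Q$ query points $y$ of any randomized first-order algorithm satisfies $\|\nabla\mathcal C(y)+y/5\|>1/2$.*

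We use Lemma 3 with $\eta=N^{-M}/100$.

### C.3 HYPERBOLIC SPACE

Let $J=2M^2$. Consider points $p=(\xi_1,\dots,\xi_E,u)$, where $u\in\mathbb R$ and $\xi_n=J^{-1/2}(\xi_{n,1},\dots,\xi_{n,J})$ with $\xi_{n,j}\in\mathbb R^D$. The metric $du^2+\sum_ne^{2(u-n\ell)}\|d\xi_n\|^2$ is the half-space model of hyperbolic space in rescaled coordinates. Thus

$$\cosh\operatorname{dist}(p,p')=\cosh(u-u')+\tfrac12\sum_ne^{u+u'-2n\ell}\|\xi_n-\xi_n'\|^2.\tag{5}$$

Unit-speed geodesics satisfy

$$|\dot u|\le1,\quad|\ddot u|\le1,\quad\|\dot\xi_n\|\le e^{n\ell-u},\quad\ddot\xi_n=-2\dot u\,\dot\xi_n.\tag{6}$$

Let $o$ be the origin. Let $\mathcal K$ be the set of points with all $\|\xi_{n,j}\|\le1$ and $\operatorname{dist}(p,o)\le E\ell$. It is geodesically convex, because balls are convex and geodesics project to segments in $\xi$. Fix a $\rho$-net $\mathcal N\ni o$ of $\mathcal K$. By volume comparison we may take $\log|\mathcal N|\le P^C$.

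Put $H=\log\cosh\operatorname{dist}$. That $H$ is a squared Hilbert distance is classical (Faraut & Harzallah, 1974).

**Lemma 4** (Embedding). *There is $\Gamma:\mathcal K\to\mathbb R^{d_0}$, with $d_0\le P^C$ and $\Gamma(o)=0$, that factors through rounding to $\mathcal N$ and satisfies*

$$\big|\tfrac12\|\Gamma(p)-\Gamma(q)\|^2-H(p,q)\big|\le3\rho.\tag{7}$$

*Moreover, $|\partial_p\partial_qH(p,q)|\le1/\cosh\operatorname{dist}(p,q)$ in unit directions.*

*Proof.* In the Klein ball centered at $o$,

$$H(a,b)=\log(1-\langle a,b\rangle)-\tfrac12\log(1-\|a\|^2)-\tfrac12\log(1-\|b\|^2).$$

The map $a\mapsto(a^{\otimes j}/\sqrt j)_{j\ge1}$ therefore satisfies (7) with no error. Apply the Johnson–Lindenstrauss lemma on $\mathcal N$ and extend by rounding, using that $H$ is $1$-Lipschitz in each argument.

For the last claim, move $p$ to $a=0$ by an isometry. The mixed derivative is $-\langle\dot a,\dot b\rangle$. Unit speed gives $\|\dot a\|=1$ and $\|\dot b\|\le\sqrt{1-\|b\|^2}=1/\cosh\operatorname{dist}(p,q)$. ∎

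In particular, $\|\Gamma(p)-\Gamma(q)\|\le\operatorname{dist}(p,q)+\sqrt{6\rho}$ and $\operatorname{dist}(p,q)\le\frac12\|\Gamma(p)-\Gamma(q)\|^2+1$.

## D CONSTRUCTION OF THE HARD INSTANCE

Nothing in this section depends on the split or the algorithm.

### D.1 KEYS AND THE LEARNER

The learner's state is a matrix $X\in\mathbb R^{M\times M}$ with $\|X\|_F\le2E/\lambda^2$. Its decision $\Sigma(X)$ is the Euclidean projection of $\lambda^4X/4$ onto $\mathcal Z$. This is dual averaging (Nesterov, 2009).

For each level $n\in[E]$, cover the state space by $J$ shifted grids of mesh $\rho$. Boxes of different levels or grids count as different boxes. Independently for each box, with center $X^\circ$, define

$$\widetilde\Sigma=\Sigma(X^\circ)+I-\mathbf 1\mathbf 1^\top/M+\lambda^2\mathbf 1\mathbf 1^\top,\qquad Z=(z_1,\dots,z_M)=G\widetilde\Sigma^{1/2},$$

where $G\in\mathbb R^{D\times M}$ has IID $N(0,1/D)$ entries. Note that $\widetilde\Sigma\succeq\lambda^2I$ and $\widetilde\Sigma\mathbf 1=\lambda^2M\mathbf 1$.

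The derivative of the score map $\xi\mapsto Z^\top\xi$ would reveal every key, so we mask it. Cover the unit ball of $\mathbb R^D$ by $2D$ shifted grids of mesh $\rho'$, and call their boxes *fine cells*. For each box and each fine cell with center $\xi^\circ$, store the *table entry* $Z^\top\xi^\circ+\theta\eta$, with an independent $\eta\sim N(0,I_M)$. Let $s(\xi)$ be the average of the entries of the $2D$ fine cells containing $\xi$, taken with their normalized grid weights. Put

$$c(\xi)=\widetilde\Sigma^{-1}s(\xi).$$

The instance is *good* if every $G$ has singular values in $[0.9,1.1]$ and every $\|\theta\eta\|\le\rho/2$. The logarithm of the number of boxes is much smaller than $D$, and that of the number of entries is at most $D^2$. Gaussian concentration therefore makes the instance good with probability at least $0.99$.

For a good instance and $\|\xi\|\le1$, we have $\|s(\xi)-Z^\top\xi\|\le\rho$. Writing $\bar z=Z\mathbf 1/M=\lambda G\mathbf 1/\sqrt M$ and $c=c(\xi)$, it follows that

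$$\|z_a\|\le2,\qquad0.9\le\frac{\|\bar z\|}\lambda\le1.1,\qquad c^\top\widetilde\Sigma c\le2,\qquad\Big|\frac{\langle\xi,\bar z\rangle}\lambda-\lambda\mathbf 1^\top c\Big|\le\frac\rho\lambda.\tag{8}$$

For $p\in\mathcal K$, start from $X_0=0$. Given $X_{n-1}$, let $\omega_j$ be its weight in grid $j$. Let $z^j_a$ and $c^j(\cdot)$ belong to its level-$n$ box in that grid. Define

$$R_n=\frac1J\sum_j\omega_j\,c^j(\xi_{n,j})c^j(\xi_{n,j})^\top,\qquad X_n=X_{n-1}+R_n,$$

$$Z_{a,n}=J^{-1/2}(\omega_jz_a^j)_{j\le J},\qquad\Lambda_n=0.1+5\lambda^2\mathbf 1^\top R_n\mathbf 1.$$

A bar denotes an average over $a$. By (8), $\|R_n\|_F\le2/\lambda^2$, $\Lambda_n\le10.1$ and $\|\bar Z_n\|\le1.1\lambda$. Since $t\le0.05+5t^2$ for all $t$, and half of the weights equal one,

$$\langle\xi_n,\bar Z_n\rangle/\lambda\le\Lambda_n,\qquad\max_{\xi_n:\ \|\xi_{n,j}\|\le1}\langle\xi_n,\bar Z_n\rangle/\lambda\ge0.45.\tag{9}$$

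Call level $n\ge1$ *frozen at $p$* if $u\ge(n+\frac12)\ell$. Level $0$ is always frozen.

**Lemma 5** (Freezing). *Suppose the instance is good, level $n$ is frozen at $p$, and $\operatorname{dist}(p,q)\le\ell/8$. Then each of $\xi_{n,j}$, $X_n$, $\Lambda_n$ and $Z_{a,n+1}$ differs at $p$ and $q$ by at most $e^{-\ell/4}$.*

*Proof.* For $n'\le n$, (5) gives $\|\xi_{n'}(p)-\xi_{n'}(q)\|\le\sqrt2e^{-(n-n')\ell-3\ell/8}$. Because weights vanish near walls, the map $(X_{n-1},\xi_n)\mapsto(X_n,\Lambda_n,Z_{a,n})$ is $P^C$-Lipschitz. Each difference is therefore at most $\sum_{i\ge0}P^{C(i+2)}\sqrt2e^{-i\ell-3\ell/8}$, which is at most $e^{-\ell/4}$ for large $C_\ell$. ∎

### D.2 THE LOSSES

Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. It satisfies $(\phi')^2\le C\phi$. Let $\zeta(s)=\phi(s)-\phi(s-\ell+1)$ and $T_\star=15k_\star+M^2/\lambda^4+10$. Define on $\mathcal K$

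$$V(p)=\nu\big(\zeta(u-n\ell)\xi_n\big)_{n\le E},\qquad h(p)=\nu\beta\lambda\max\{\tilde h(p),-T_\star\},$$

$$\tilde h(p)=-\frac u{5\ell}+\sum_{n=1}^E\big[0.4\,\phi(u-n\ell)-\Lambda_n\phi(u-n\ell-\ell+1)\big].$$

Within distance $\ell/8$ of $p$, only levels frozen at $p$ contribute a term $\Lambda_n$. Let $\hat h_p(u)$ be $\tilde h$ with these terms fixed at their values at $p$. Lemma 5 and (6) give the following.

**(R)** *Within distance $\ell/8$ of $p$, we have $|\tilde h-\hat h_p|\le\rho$. Along unit-speed geodesics, the first two derivatives of $\hat h_p$ are $O(1)$, and those of $V$ are $O(\nu)$. Also $\|V\|\le\nu$.*

Let $g(x,v)$ be given by Lemma 2 on $\mathcal N$, with $\Theta=(\Gamma,V)$ and this $h$. By (R), rounding to $\mathcal N$ changes (4) by $O(\rho)$ when $\|v\|\le2$. Support points therefore minimize (4) over all of $\mathcal K$ up to $O(\rho)$.

Next we extend the keys to $\mathbb R^{d_0}$. Let $\mathcal N_n=\{p\in\mathcal N:n\ell-1\le u\le(n+1)\ell+1\}$. Let $\mathsf d_n$ be the smoothed distance to $\Gamma(\mathcal N_n)$, with $h=0$, and put $\psi_n=1-\phi(\mathsf d_n-1)$. This function equals one within distance $1$ of $\Gamma(\mathcal N_n)$. It vanishes near every point at distance at least $3$. Its gradient is bounded and Lipschitz with numeric constants. By (7), any $x$ is within distance $3$ of $\Gamma(\mathcal N_n)$ for at most two values of $n$.

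For $x\in\mathbb R^{d_0}$, evaluate $Z_{a,n}$ at a net point whose image is nearest to $x$. Convolve the resulting function with a smooth product density supported in the unit ball, and call the result $\hat Z_{a,n}$.

Suppose $\|x-\Gamma(p)\|\le3$ with $p\in\mathcal N_n$. The convolution then involves only net points within hyperbolic distance $34$ of $p$, and level $n-1$ is frozen at $p$. The first two derivatives of the density have $L^1$ norms polynomial in $d_0$. So Lemma 5 gives

$$\|\hat Z_{a,n}(x)-Z_{a,n}(p)\|,\quad\|\nabla\hat Z_{a,n}(x)\|,\quad\|\nabla^2\hat Z_{a,n}(x)\|\ \le\ \rho.\tag{10}$$

Set $Y_a=\beta(\psi_n\hat Z_{a,n})_{n\le E}$. Then $Y_a$, its derivative, and the Lipschitz constant of its derivative are $O(\beta)$. For the average $\bar Y$ they are $O(\beta\lambda)$.

Let $\chi_r$ be a smooth radial map that is the identity on the ball of radius $r$ and has values in the ball of radius $2r$. Choose it $1$-Lipschitz, with second derivative $O(1/r)$. With $r=2\sqrt{E\ell}\ge\max\|\Gamma\|$, define

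$$\begin{aligned}F_a(x,v,y)={}&\tfrac12\|x\|^2+\tfrac12\|v\|^2-g(\chi_r(x),\chi_1(v))-\langle\chi_1(v),Y_a(x)\rangle\\&+\phi(\|x\|^2/E)\,\mathcal C(y)+\tfrac1{10}\|y\|^2.\end{aligned}$$

**Lemma 6.** *For a good instance, each $F_a$ has an $O(1)$-Lipschitz gradient, and $f(0)-\inf f\lesssim\beta\lambda T_\star$. The dimension is at most $P^C$.*

*Proof.* Smoothness follows from the chain rule, the bounds above, $\|\nabla_xg\|\le r$, $\|\nabla_vg\|\le\nu$ and $Q\le E$. The point mass at $o$ shows $f(0)\le0$. The maps $\chi$ do not increase norms, and $\mathsf d\ge\min h$. Thus $f\ge-\nu\beta\lambda T_\star-2\sup\|\bar Y\|$. ∎

## E ANALYSIS OF THE HARD INSTANCE

We first determine what a query reveals (Lemmas 7 and 8). We then show that the algorithm never reaches the truncation in $h$ (Lemma 9), and that stationarity requires reaching it (Lemma 10).

Given a point $p$ and a sample $a$, the following procedure is called *disclosure*. Run through $n=1,\dots,E$ as long as level $n-1$ is frozen at $p$.

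- *Visit* the $J$ level-$n$ boxes containing $X_{n-1}(p)$, and reveal $z_a$ in each.
- If level $n$ is frozen, *probe* box $j$ at $\xi_{n,j}(p)$ for each $j$. A probe reveals the entries of the $2D$ fine cells containing that vector. These determine $X_n(p)$.

**Lemma 7** (Locality). *Each $x$ has a list of $O(r^2)$ centers in $\mathcal K$, independent of the keys and tables, with the following properties on good instances. For any $v$, the support of an optimal $\mu$ at $(\chi_r(x),\chi_1(v))$ lies within distance $\ell/10$ of the centers. Given $\mathcal C$, disclosure at the centers determines the answer to any query $(a,(x,v,y))$.*

*Proof.* If $\operatorname{dist}(p,o)\ge5$, let $p^-$ be the point one unit from $p$ toward $o$, and let $\iota_p=\Gamma(p)-\Gamma(p^-)$. Put $b_p=H(p,o)-H(p^-,o)\ge\tanh4>0.99$. By (7), for all $q$,

$$\langle\Gamma(q),\iota_p\rangle\ge b_p-1-O(\rho),\qquad\|\Gamma(p)\|^2-\|\Gamma(p^-)\|^2=2b_p+O(\rho).$$

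If $p$ is a support point, comparing (4) at $p$ and $p^-$ gives

$$\langle\chi_r(x),\iota_p\rangle\ge b_p-\tfrac12-C\nu\ge\tfrac13.$$

Call a net point a *candidate* if $\operatorname{dist}(p,o)<5$ or $\langle\chi_r(x),\iota_p\rangle\ge1/3$. Take a maximal $\ell/10$-separated set of candidates as centers. At most one is within distance $5$ of $o$.

For the remaining $k$ centers, Lemma 4 gives $\|\iota_p\|\le1$ and, for $p\ne q$,

$$|\langle\iota_p,\iota_q\rangle|\le1/\cosh(\ell/10-2)+12\rho\le13\rho.$$

Hence $k/3\le2r\sqrt{k+13\rho k^2}$, which implies $k=O(r^2)$. Finally, for each $n$ with $\operatorname{dist}(x,\Gamma(\mathcal N_n))<3$, add a witnessing point of $\mathcal N_n$ as a center.

By Lemma 5, on the ball of radius $\ell/8$ about a center, every box or fine cell of positive weight at the relevant levels is one containing the center's own value. Induction on $n$ shows that disclosure determines $X_n$, $\Lambda_n$ and $Z_{a,n+1}$ throughout this ball, for all frozen $n$. It therefore determines $h$ on all candidates, and so the value and gradient of $g$. It also determines $Y_a$ near $x$. ∎

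Fix a split, the seed, the participant sets and $\mathcal C$. Treat the output as one more query in round $T+1$, at which no key is revealed. For a query by client $i$ in round $t$, call a key *known* if it was disclosed in an earlier round, or by client $i$ so far in round $t$.

**Lemma 8** (Tracing). *The following fails with probability at most $N^{-M}/100$. If the instance is good, then at every probe $\xi$ we have $|c_b(\xi)|\le2\rho/\lambda^2$ for each sample $b$ whose key in the probed box is not known.*

*Proof.* Simulate the oracle from disclosed data: return the answer of any consistent good instance, and halt if there is none. By Lemma 7, this reproduces the true run on good instances. It makes at most $n_\star=O(Qr^2EJ)$ probes, a bound independent of $D$.

Fix $(i,t)$, and keep only the earlier rounds and this client's round-$t$ queries. This is a sequential experiment. In each box define the dual keys $\tilde z_b=Z\widetilde\Sigma^{-1}\mathbf e_b$. On good instances $|c_b(\xi)-\langle\xi,\tilde z_b\rangle|\le\rho/\lambda^2$. It suffices to bound the probability of the event $\mathcal F$ that $|\langle\xi,\tilde z_b\rangle|>\rho$ at some probe where $z_b$ is not known.

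Consider a modified experiment in which an entry first revealed by a probe at $\xi$ equals $Z^\top\xi+\theta\eta$, in place of $Z^\top\xi^\circ+\theta\eta$. Fix $b$, and condition on all keys of other samples and all $\eta$. The vectors $\tilde z_b$ are uncorrelated with those keys, hence independent of them. They are isotropic Gaussians, independent across boxes, with coordinate variance at most $1/(\lambda^2D)$.

Until $z_b$ is revealed in a box, the modified experiment accesses $\tilde z_b$ only through inner products with adaptively chosen probes. Orthogonalize the probes within each box. Each new direction gives a fresh Gaussian coordinate. If all these coordinates have magnitude at most $\rho/\sqrt{n_\star}$, every inner product has magnitude at most $\rho$. Therefore

$$\mathbb P_{\rm mod}(\mathcal F)\le2Mn_\star\exp\big(-D\lambda^2\rho^2/(2n_\star)\big).$$

Now condition on keys satisfying the singular value bounds. The two experiments differ by predictable mean shifts in at most $2Dn_\star$ Gaussian vectors of covariance $\theta^2I$. Each shift has norm at most $2\sqrt{MD}\rho'$. The likelihood ratio thus has second moment at most $\exp(8MD^2n_\star\rho'^2/\theta^2)\le2$. By Cauchy–Schwarz,

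$$\mathbb P(\mathcal F\cap\text{good})\le\sqrt{2\,\mathbb P_{\rm mod}(\mathcal F)}.$$

Sum over $(i,t)$ and the output, and use that $D$ is large. ∎

**Lemma 9** (Limited progress). *Suppose the instance is good and the conclusions of Lemma 1(2) and Lemma 8 hold. Then $\tilde h\ge-T_\star+1$ within distance $\ell/8$ of every center of the output.*

*Proof.* Make the output a final period, so that there are at most $k_\star$ periods. Define the linear functional

$$\Upsilon(X)=\lambda^2\mathbf 1^\top X\mathbf 1-\tfrac1{250}\langle\Sigma^\star,X\rangle.$$

By (8), $\Upsilon(R_n)\le2$. Also $\Upsilon$ varies by at most $1$ on a box. We claim that, at every center $p$ of period $k$ and every frozen level $n$,

$$\Upsilon(X_n(p))\le3k+n/E.\tag{11}$$

Use induction on $k$ and then on $n$. The case $n=0$ is trivial.

Suppose one of the level-$n$ boxes containing $X_{n-1}(p)$ was visited in an earlier period. It contains $X_{n-1}(p')$ for a center $p'$ of that period, at which level $n-1$ is frozen. Hence $\Upsilon(X_n(p))\le3(k-1)+(n-1)/E+1+2$, as required.

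Otherwise, all known keys in these boxes were disclosed during the current period. They belong to a blind set of clients or to a single client. By Lemma 8, each $c^j(\xi_{n,j})$ is within $2\sqrt M\rho/\lambda^2$ of a vector $c'$ supported on those clients' samples. Lemma 1 gives $\Upsilon(c'c'^\top)\le0$. Since $\|c^j\|\le\sqrt2/\lambda$ and $\rho$ is small, $\Upsilon(R_n)\le1/E$. This proves (11).

Next we bound the learner's regret. Let

$$\Omega(X)=\max_{\Sigma\in\mathcal Z}\big\{\langle\Sigma,X\rangle-2\lambda^{-4}\|\Sigma\|_F^2\big\}.$$

Then $\Omega(0)=0$, and $\nabla\Omega=\Sigma(\cdot)$ is $\lambda^4/4$-Lipschitz. By (8) and the small diameter of the boxes, $\langle\Sigma(X_{n-1}),R_n\rangle\le3$. So

$$\Omega(X_n)-\Omega(X_{n-1})\le3+\tfrac{\lambda^4}8\|R_n\|_F^2\le4.$$

As $\|\Sigma^\star\|_F\le M$, we get $\langle\Sigma^\star,X_n\rangle\le4n+2M^2/\lambda^4$. Together with (11), for frozen $n$,

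$$\sum_{n'\le n}\Lambda_{n'}=0.1n+5\Upsilon(X_n)+\tfrac1{50}\langle\Sigma^\star,X_n\rangle\le0.18n+15k_\star+5+M^2/\lambda^4.$$

At a nearby point with $u\in[n\ell,(n+1)\ell)$, only frozen levels up to $n$ contribute a term $\Lambda_{n'}$. The other terms of $\tilde h$ total at least $0.2n-0.6$. For $u<0$ we have $\tilde h>0$. Now apply (R). ∎

**Lemma 10** (No premature stationary points). *Suppose the instance is good and $\|x\|^2<E$. Suppose also that $\tilde h\ge-T_\star+1$ within distance $\ell/8$ of the centers of $x$. Then $\|\nabla f(x,v,y)\|>\epsilon$ for all $v,y$.*

*Proof.* Assume $\|\nabla f\|\le\epsilon$, and let $\mu$ be optimal. The $v$-gradient gives $\|v\|\le\nu+C\beta\lambda+\epsilon<1$, so both maps $\chi$ are locally the identity. The term containing $\mathcal C$ has $x$-gradient $O(Q/\sqrt E)=O(\epsilon)$. Therefore

$$e_v:=v-V_\mu=\bar Y(x)+O(\epsilon),\qquad e_x:=x-\Gamma_\mu=\nabla_x\langle v,\bar Y(x)\rangle+O(\epsilon).\tag{12}$$

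Both residuals are $O(\beta\lambda)$.

*Step 1: the support is small.* Up to an additive constant and $O(\rho)$, (4) equals

$$\tfrac12\mathbb E_{q'\sim\mu}H(q,q')-\langle e_x,\Gamma(q)\rangle+\Psi(q),\qquad\Psi=\tfrac14\|V-V_\mu\|^2-\langle e_v,V\rangle+h.$$

Let $\gamma:[0,w]\to\mathcal K$ be a unit-speed geodesic joining two farthest support points. Put $\sigma=\min\{w/2,1\}$. For a function $A$, write

$$[A]=A(\gamma(0))+A(\gamma(w))-A(\gamma(\sigma))-A(\gamma(w-\sigma)).$$

Optimality gives $[\Phi]\le C\rho$.

For a support point $q'$, the hyperbolic Pythagorean theorem gives $H(\gamma(s),q')=\log\cosh(s-s')+\text{const}$. Here $s'\in[0,w]$, since $q'$ is within distance $w$ of both ends. Thus

$$[H(\cdot,q')]=\int_0^w\frac{\min\{s,\sigma,w-s\}}{\cosh^2(s-s')}\,ds\ge\frac{\sigma^2}{4\cosh^21}\ge\frac{\sigma^2}{10}.$$

The first inequality uses an interval of length $\sigma/2$, within distance $\sigma$ of $s'$, on which the numerator is at least $\sigma/2$.

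By (R), $[\Psi]\ge-C\nu\sigma^2-C\rho$. For $w>2$ this uses the first derivative bounds. For $w\le2$ it uses the lower bound on second derivatives, which survives taking a maximum with a constant. Altogether,

$$\sigma^2/20\le C\nu\sigma^2+2\|e_x\|(\sigma+\sqrt{6\rho})+C\rho.$$

For small $\nu$ this forces $\sigma<1$ and

$$w\lesssim\|e_x\|+\sqrt\rho.\tag{13}$$

*Step 2: the residual $e_x$ is $O(\epsilon)$.* Fix a support point $p$. By (13), $\|x-\Gamma(p)\|\le1/2$. Hence $\operatorname{dist}(p,o)\le E\ell-2$.

If $p\in\mathcal N_n$, then $\psi_n=1$ near $x$. By (10), $\bar Y_n(x)=\beta\bar Z_n(p)+O(\rho)$, and its derivative is $O(\rho)$. For all other $n$, the block $V_n$ vanishes within distance $1$ of $p$. These blocks of $v$ equal those of $e_v$, so their total norm is $O(\beta\lambda)$. Now (12) gives $\|e_x\|\lesssim\epsilon+\beta^2\lambda^2\lesssim\epsilon$, and (13) gives $w\lesssim\epsilon$.

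*Step 3: a descent direction.* For $q\in\mathcal K$ within distance $2\epsilon$ of $p$, the preceding estimates yield

$$\Phi(q)-\Phi(p)=\nu\beta\lambda\,[\Xi(q)-\Xi(p)]+O(\epsilon^2),$$

where

$$\Xi=\hat h_p(u)-\sum_n\zeta(u-n\ell)a_n,\qquad a_n=\langle\xi_n,\bar Z_n(p)\rangle/\lambda.$$

At $p$,

$$\partial_u\Xi=-\frac1{5\ell}+\sum_n\phi'(u-n\ell)(0.4-a_n)-\sum_n\phi'(u-n\ell-\ell+1)(\Lambda_n-a_n).$$

The last sum is nonnegative by (9). There are two cases.

- If $\partial_u\Xi\le-1/(10\ell)$, increase $u$ by $\epsilon$.
- Otherwise, some $n$ has $a_n<0.4$ and $\phi'(u-n\ell)\ge1/(15\ell)$, because $|a_n|\le1.1$. Then $\zeta(u-n\ell)=\phi(u-n\ell)\ge c/\ell^2$. Move $\xi_n$ a fraction $\epsilon$ of the way to the maximizer in (9).

Either move stays in $\mathcal K$, has length at most $2\epsilon$, and decreases $\Xi$ by at least $c\epsilon/\ell^2$. Since $\nu\beta\lambda/\ell^2=\epsilon/c_1$,

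$$\Phi(q)-\Phi(p)\le-(c/c_1-C)\epsilon^2,$$

with $c,C$ independent of $c_1$. For small $c_1$, this contradicts the optimality of $p$ up to $O(\rho)$. ∎

*Proof of Theorem 2.* Draw the keys, tables and $\mathcal C$ independently. The instance is good with probability at least $0.99$. The event in Lemma 1(2) has probability at least $0.95$ and does not depend on the split.

For a fixed split, serialize all queries and append the output. Conditional on everything except $\mathcal C$, their $y$-components form a first-order algorithm with at most $Q$ queries to $\mathcal C$. Lemmas 3 and 8 each fail with probability at most $N^{-M}/100$. There are at most $N^M$ splits, so all these events hold together with probability at least $0.92$.

On this event, consider the output $(x,v,y)$ under any split. If $\|x\|^2\ge E$, Lemma 3 gives $\|\nabla_yf\|>1/2$. Otherwise Lemmas 9 and 10 give $\|\nabla f\|>\epsilon$. By averaging, one fixed good instance has this property with probability at least $0.9$ over participation and the seed.

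By (3) and Lemma 1, $T_\star\lesssim T\ell/(\tau+1)$. Rescale the argument and the values so that the bounds in Lemma 6 become $L$ and $\Delta$. This preserves the ratio

$$\frac{\|\nabla f(\hat x)\|^2}{L\Delta}\gtrsim\frac{\epsilon^2}{\beta\lambda T_\star}=\frac{\beta^3\lambda}{T_\star}\gtrsim\frac{(\tau+1)\delta}{T\ell^7}=\frac{\kappa}{T\ell^7}.$$

Since $\ell\lesssim\log(MKT)$, the theorem follows. ∎
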